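# CONVERGENCE OF PARTIALLY ASYNCHRONOUS SOR FOR EVERY DELAY BOUND IS UNDECIDABLE FOR NONSYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Leone proved that damped, partially asynchronous successive overrelaxation (SOR) converges for every delay bound $B$ on a solvable linear complementarity problem whose matrix is irreducible and satisfies $\|I-M\|_\infty\le 1$. We show that no effective criterion describes what happens just beyond this condition. For every $\alpha>0$ we construct one rational, irreducible, nonsymmetric matrix with unit diagonal and $\|I-M\|_\infty\le 1+\alpha$, of order independent of $\alpha$. Given the right-hand side of a solvable problem with this matrix, it is undecidable whether the method converges from all nonnegative starting points for every $B$. No algorithm separates the problems that converge for every $B$ from those on which even the synchronous iteration can diverge. Moreover, the first $B$ at which convergence fails, when finite, is not bounded by any computable function of the data. The results hold for every damping factor in $(0,1)$ and every relaxation factor in $(0,1]$.

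**Key words.** Linear complementarity, asynchronous methods, successive overrelaxation, undecidability.

## 1. Introduction.

This paper concerns asynchronous SOR for the linear complementarity problem

$$Mx+q\ge 0,\qquad x\ge 0,\qquad x^T(Mx+q)=0, \tag{1.1}$$

where $M$ is a real $n\times n$ matrix with unit diagonal and $q\in\mathbb R^n$. Following Bertsekas and Tsitsiklis [3], De Leone [9] distinguishes three degrees of asynchronism that the algorithm may tolerate:

1. unbounded delays;
2. every finite delay bound $B$, but not unbounded delays;
3. only sufficiently small values of $B$.

For linear equations the first degree has a spectral characterization, due to Chazan and Miranker [8]. Building on [2, 14], De Leone [9, Theorem 4.2] proves that the damped algorithm with relaxation factor $\omega$ converges for every $B$ under the following conditions:

**C1** $\|I-\omega M\|_\infty\le 1$.
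**C2** $M$ is irreducible.
**C3** Problem (1.1) has a solution.

For $\omega\le1$, condition **C1** is the weak diagonal dominance condition $\|I-M\|_\infty\le 1$. Convergence for every $B$ is a severe requirement, and one may hope to weaken these conditions until they become necessary as well.

We show that this cannot be done effectively. Keep **C2** and **C3**, and allow $\|I-M\|_\infty\le1+\alpha$ for an arbitrarily small $\alpha>0$. Then, for one fixed nonsymmetric matrix, the set of rational $q$ that give convergence for every $B$ is not recursively enumerable. The second and third degrees cannot be told apart by any algorithm, and a problem of the third degree may tolerate delays that are uncomputably large in terms of its data.

The closest earlier result is that of Blondel, Bournez, Koiran and Tsitsiklis [4], who proved global convergence undecidable for synchronous saturated linear systems. Recent work treats reachability for iterated ReLU networks of width four [6] and stationarity of ReLU Hawkes processes [1]. For linear iterations, absolute stability of desynchronized systems has no semialgebraic criterion [11], and boundedness of all products of two matrices is undecidable [5]. Orponen [13] showed how to compute with binary threshold networks under arbitrary update orders.

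These results do not give the property needed here. When the encoded machine does not halt, one real-valued iteration must converge from every nonnegative starting point, under every schedule and for every delay bound, with no adjustment of the relaxation factor to that bound. We obtain this from a device that forces any persistent motion to slow down, so that every fixed delay eventually becomes negligible. It is reminiscent of Kesten's rule [10], which reduces a stepsize at each change of direction. Here the effect has to be produced by the entries of $M$.

Section 2 defines the algorithm. Section 3 analyzes two building blocks under bounded delays. Section 4 describes a computation that works whatever the relative speeds of its variables. Section 5 assembles the matrix and proves the main results, Theorem 5.4 and Corollary 5.5.

We write $a_+:=\max(a,0)$. Inequalities between vectors, or between a vector and a scalar, are componentwise. The superscripts $s,t,\tau$ on a variable denote time.

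## 2. The Asynchronous SOR Algorithm.

Throughout, $\lambda\in(0,1)$ is the damping factor, $\omega\in(0,1]$ is the relaxation factor, and $\gamma:=\lambda\omega$. The *input* of component $i$ is the affine function

$$g_i(x):=x_i-(Mx+q)_i .$$

It does not involve $x_i$, and specifying the inputs is the same as specifying $M$ and $q$. A vector $x$ solves (1.1) if and only if $x_i=g_i(x)_+$ for all $i$.

**Asynchronous SOR Algorithm**

Choose $x^0\ge0$. Component $i$ is updated at the instants of a set $\mathcal T_i$, by

$$x_i^{t+1}:=(1-\lambda)x_i^t+\lambda\big((1-\omega)x_i^t+\omega g_i(x^{i,t})\big)_+ \qquad (t\in\mathcal T_i), \tag{2.1}$$

and is unchanged at other instants. Here $x^{i,t}_j:=x_j^{\tau_{ji}(t)}$ with $0\le\tau_{ji}(t)\le t$.

This is the algorithm of [9] with scaling matrix $E=I$ and $\tau_{ii}(t)=t$. A sequence generated by it is a *run*. All runs are nonnegative. A run is *totally asynchronous* if every $\mathcal T_i$ is infinite and every $\tau_{ji}(t)$ tends to infinity. It is *partially asynchronous with time-frame* $B\ge1$ if:

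**A1** Any $B$ consecutive instants include an element of each $\mathcal T_i$.
**A2** $\tau_{ji}(t)\ge t-B$ for all $i,j$ and $t\in\mathcal T_i$.

A *Jacobi run* updates every component at every instant without delay, and has time-frame $1$. Passing to the limit in (2.1) shows that the limit of a convergent partially asynchronous run solves (1.1).

For given $M,\lambda,\omega$, let $B^*(q)$ be the least $B$ for which some run with time-frame $B$ fails to converge. We put $B^*(q):=\infty$ if there is no such $B$.

## 3. Cells and gates.

Fix $\kappa\in(0,1/4]$. We consider problems whose components are of two kinds.

A *cell* $C$ is a pair of components $C_1,C_2$, its *members*, with inputs

$$g_{C_1}=C_2+\kappa w,\qquad g_{C_2}=C_1+\kappa w .$$

Here $w$ is a gate, called the *pump* of the cell. For $w=0$ this is the two-dimensional example in [9, §4]. When a cell is named in the input of a gate, its first member is meant.

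The *gates* are the remaining components. They are ordered, and the input of a gate involves only members of cells and earlier gates. Given a value $X_C$ for each cell, assign it to both members and solve $x_i=g_i(x)_+$ for the gates in order. This defines the *ideal value* $\phi_i(X)$ of each gate, a Lipschitz function of $X$.

In a run, the *source* of a cell with pump $w$ is $\sigma^t:=g_w(x^{w,t})_+$ for $t\in\mathcal T_w$, and $\sigma^t:=0$ otherwise. The first lemma says that a cell accumulates its source with positive weights that depend on the schedule. Its proof adapts the analysis of the agreement algorithm in [2, Chapter 7]. Put

$$\Lambda(B):=4B^2\gamma^{-2}(1-\lambda)^{-5B}. \tag{3.1}$$

LEMMA 3.1. *There are constants $\pi>0$, $K$ and $\theta\in(0,1)$, depending only on $B,\lambda,\omega,\kappa$, with the following property. In any run with time-frame $B$, each cell $C$ has a sequence $\hat C^t$, called its level, such that*

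$$\pi\sigma^t\le \hat C^{t+1}-\hat C^t\le\Lambda(B)\,\pi\sigma^t, \tag{3.2}$$

$$|C_j^t-\hat C^t|\le K\theta^t\big(|C_1^0-C_2^0|+w^0\big)+K\sum_{s<t}\theta^{t-s}\sigma^s\qquad(j=1,2). \tag{3.3}$$

*Proof.* Considering the two possible signs of the input in (2.1) gives

$$w^{t+1}=\vartheta_tw^t+\gamma\sigma^t, \tag{3.4}$$

where $\vartheta_t\in[1-\lambda,1-\gamma]$ for $t\in\mathcal T_w$ and $\vartheta_t=1$ otherwise. The inputs of the members are nonnegative, so an update of $C_1$ reads

$$C_1^{t+1}=(1-\gamma)C_1^t+\gamma C_2^{\tau}+\gamma\kappa w^{\tau'},$$

and symmetrically for $C_2$. Once the schedule and the numbers $\vartheta_t$ are fixed, these equations are linear in the initial values and the $\sigma^s$. We use superposition.

First suppose that the terms $\gamma\kappa w^{\tau'}$ vanish from time $t$ on. Let $[a,b]$ be the smallest interval containing the values of both members at the nonnegative instants of $[t-B,t]$. All later values lie in $[a,b]$, and

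$$C_1^{t+k}-a\ge(1-\gamma)^k(C_1^t-a).$$

The member $C_2$ is updated at some instant of $[t+B,t+2B-1]$, and then reads a value of $C_1$ from time $t$ or later. Hence throughout $[t+2B,t+3B]$ both members are at least $a+\nu(C_1^t-a)$, where $\nu:=\gamma(1-\gamma)^{3B}$. In the same way they are at most $b-\nu(b-C_1^t)$.

The interval therefore shrinks by the factor $1-\nu$ every $3B$ instants, and the members converge geometrically to a common limit. In particular, the response to a unit impulse added to one member has its limit in $[\nu,1]$.

Next consider a unit source at time $s$, with all other data zero. The pump vanishes up to time $s$, and

$$\gamma(1-\lambda)^k\le w^{s+1+k}\le\gamma(1-\gamma)^{\lfloor k/B\rfloor}\qquad(k\ge0).$$

These values sum to at most $B$, and each is read at most $B+1$ times by each member. So the impulses $\gamma\kappa w^{\tau'}$ received by the cell decay geometrically and sum to at most $4\gamma\kappa B^2$. An update of $C_1$ in $[s+B+1,s+2B]$ receives at least $\gamma^2\kappa(1-\lambda)^{2B}$. Thus both members converge to a number $\pi_s$ with

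$$\pi:=\gamma^3\kappa(1-\lambda)^{5B}\le\pi_s\le4\gamma\kappa B^2=\Lambda(B)\pi .$$

Their distance from $\pi_s$ is bounded by a convolution of two geometric sequences. It is therefore at most $K\theta^{t-s}$ for $t>s$, with $K$ and $\theta$ independent of $s$ and of the schedule.

Finally, equal initial values of the members, with all other data zero, remain constant. The responses to their initial difference and to $w^0$ converge geometrically, as above. Let $\hat C^0$ be the limit of the response to all initial values, and put $\hat C^t:=\hat C^0+\sum_{s<t}\pi_s\sigma^s$. □

By (3.3), the distance of a cell from its level is bounded if its source is bounded. It tends to zero if the source does, and geometrically if the source does so geometrically. Let $\hat X^t$ denote the vector of all levels.

LEMMA 3.2. *Let $\varepsilon>0$. In a run with time-frame $B$, suppose that for $t\ge t_0$ both members of each cell are within $\varepsilon$ of its level, and $\|\hat X^{t+1}-\hat X^t\|_\infty\le\varepsilon$. Then every gate $i$ satisfies*

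$$|x_i^t-\phi_i(\hat X^t)|\le K'\varepsilon$$

*for all large $t$, where $K'$ depends only on $M,B,\lambda,\omega$. The bound holds for all $t$ if $t_0=0$ and gate $i$, together with all gates used in evaluating $\phi_i$, starts at its ideal value for $\hat X^0$.*

*Proof.* Use induction on the order of the gates. Let $\bar g^t$ be $g_i$ evaluated at the levels and ideal values of time $t$, so that $\phi_i(\hat X^t)=(\bar g^t)_+$. The induction hypothesis and **A2** give $|g_i(x^{i,t})-\bar g^t|=O(\varepsilon)$ for large $t$, or for all $t$ in the second case.

The right side of (2.1) is Lipschitz with constant $1-\gamma$ in $x_i^t$ and with constant $\gamma$ in the input. It equals $(\bar g^t)_+$ when $x_i^t=(\bar g^t)_+$ and the input is $\bar g^t$. So the error of gate $i$ is multiplied by at most $1-\gamma$ at each update, and is otherwise changed by $O(\varepsilon)$ per instant. Both claims now follow from **A1**. □

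## 4. A computation that tolerates arbitrary speeds.

A two-counter machine has instructions $1,\dots,L$ acting on two nonnegative integers. An instruction either increments a counter and jumps, or tests a counter for zero and jumps accordingly (decrementing it if it is positive), or halts.

By Minsky's theorem [12, Chapter 14], there is such a machine for which it is undecidable, given $m\ge0$, whether it halts when started at instruction $1$ with counters $(m,0)$. Fix this machine. Let $H=H(m)$ be $m+2$ plus the number of instructions executed before a halt instruction is reached, with $H=\infty$ if none is reached.

A *formula* is built from nonstrict affine inequalities by $\wedge$ and $\vee$. We read $|a|\le b$ as a conjunction and $|a|\ge b$ as a disjunction. A formula *holds within* $\varepsilon$ if it is true after every inequality $a\le b$ is replaced by $a\le b+\varepsilon$.

Given a unit $\delta>0$, we encode a configuration by $y=(\ell,c_1,c_2,\xi,T)\in\mathbb R^5$. The coordinates are an instruction label, the two counters, an encoding of the input and a timer. Put

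$$y^\circ:=(0,0,0,2^{-m},0).$$

The following table lists the *branches*. In it $i'$ denotes the appropriate next instruction.

| Label $i$ | Test | Action |
|---|---|---|
| $0$ | $\xi\le2/3$ | double $\xi$, add $\delta$ to $c_1$ |
| $0$ | $\xi\ge3/4$ | $\ell:=\delta$ |
| increment $c_j$ | none | add $\delta$ to $c_j$, $\ell:=i'\delta$ |
| test $c_j$ | $c_j\le\delta/4$ | $\ell:=i'\delta$ |
| test $c_j$ | $c_j\ge3\delta/4$ | subtract $\delta$ from $c_j$, $\ell:=i'\delta$ |
| halt | none | reset: $y:=y^\circ$ |

Every branch except a reset also adds $\delta$ to $T$. Let $\Phi_b$ be the resulting map of branch $b$; it is affine in $(y,\delta)$. The *domain* $\Omega_b$ is defined by the test together with

$$|\ell-i\delta|\le\delta/4,\qquad\|y\|_\infty\le2,\qquad\|\Phi_b(y)\|_\infty\le2 .$$

For a reset the last condition is always true and is left out. If $\varepsilon<\min(\delta/4,1/24)$, at most one of the formulas $y\in\Omega_b$ holds within $\varepsilon$ at any point.

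Call $y\to y'$ an *$\varepsilon$-step* if, for some $b$, the formula $y\in\Omega_b$ holds within $\varepsilon$ and $\|y'-\Phi_b(y)\|_\infty\le\varepsilon$.

LEMMA 4.1. *(a) Fix $\delta>0$. If there is an infinite chain of $\varepsilon$-steps for every $\varepsilon>0$, then $H<\infty$ and $(H-1)\delta\le2$.*

*(b) If $H<\infty$, $\delta=1/(H+L)$ and $\varepsilon$ is small enough, then every point of every chain of $\varepsilon$-steps from $y^\circ$ lies in some $\Omega_b$.*

*Proof.* Exact steps from $y^\circ$ load $m\delta$ into $c_1$ and then follow the machine, for as long as the norm bounds permit. The first reset, if reached, is step $H$, and it is applied at a point with $T=(H-1)\delta$.

(a) For $\varepsilon<\min(\delta/2,1)$, each step other than a reset raises $T$ by at least $\delta/2$, while $|T|\le3$. So resets recur, with gaps bounded independently of $\varepsilon$. Take the part of a chain from just after one reset through the next. Let $\varepsilon\to0$ along a sequence for which this part uses the same list of branches. The limit is an exact chain from $y^\circ$ ending in a reset. The domain of that reset gives $(H-1)\delta\le2$.

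(b) The exact orbit of $y^\circ$ is periodic and lies in $[0,1]^5$. Each of its points satisfies the inequalities of its own domain strictly. Near such a point, only its own branch can be used in an $\varepsilon$-step. A step turns an error $e$ into at most $2e+\varepsilon$, and a reset turns it into at most $\varepsilon$. For small $\varepsilon$, induction shows that the error never exceeds $2^{H}\varepsilon$ and the chain stays in the domains. □

We now carry out these steps by small movements of twelve real *registers*

$$Y=(p,r,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^5\times\mathbb R^5 .$$

The pair $(p,r)$ is a clock, and the blocks $y$ and $z$ hold the configuration in turn. The use of a clock and two blocks goes back at least to Branicky [7]. Our clock must in addition wait until each operation is complete, as in the return-to-zero handshake of asynchronous circuits.

With indices modulo $4$, put $(P_0,P_1,P_2,P_3):=(p,r,-p,-r)$. Define the formulas

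$$W_j:\quad P_{j-1}\ge4\ \wedge\ |P_j|\le1,$$

$$D_0:\ \bigvee_b\big(y\in\Omega_b\wedge z\ge\Phi_b(y)\big),\qquad D_1:\ y\le-3,$$

$$D_2:\ \bigvee_b\big(z\in\Omega_b\wedge y\ge\Phi_b(z)\big),\qquad D_3:\ z\le-3,$$

$$G_j:\quad\big[P_{j-1}\ge4\wedge(|P_j|\ge1\vee D_j)\big]\ \vee\ \big[P_j\ge3\wedge P_{j-1}\ge-3\big].$$

Each register has an *up guard* and a *down guard*:

| Register | Up guard | Down guard |
|---|---|---|
| $p$ | $G_0$ | $G_2$ |
| $r$ | $G_1$ | $G_3$ |
| $z_k$ | $W_0\wedge\bigvee_b\big(y\in\Omega_b\wedge z_k\le\Phi_b(y)_k\big)$ | $W_3$ |
| $y_k$ | $W_2\wedge\bigvee_b\big(z\in\Omega_b\wedge y_k\le\Phi_b(z)_k\big)$ | $W_1$ |

In addition, the up guard of every register $Y_k$ requires $Y_k\le5$, and its down guard requires $Y_k\ge-5$.

Let $\psi_k^+(Y,\delta)$ and $\psi_k^-(Y,\delta)$ be the least $\varepsilon\ge0$ within which the up guard and the down guard of $Y_k$ hold, respectively. They are computed by replacing $a\le b$ with $(a-b)_+$, $\wedge$ with $\max$, and $\vee$ with $\min$. These functions are Lipschitz and satisfy

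$$\psi_k^\pm\ge\pm Y_k-5,\qquad\max(\psi_k^+,\psi_k^-)\ge1/2 . \tag{4.1}$$

For the second inequality, note that two different $W_j$ cannot both hold within $\varepsilon<1/2$. Also, $G_{j+2}$ requires either $P_{j-1}\le-4$, or both $P_j\le-3$ and $P_{j-1}\le3$. Each alternative contradicts each alternative of $G_j$ by a margin of at least $1$.

An *$\varepsilon$-path* is an infinite sequence $Y^t$ with $\|Y^{t+1}-Y^t\|_\infty\le\varepsilon$ in which a register increases (decreases) at time $t$ only if its up (down) guard holds within $\varepsilon$ at $Y^t$. The path is *restless* if, for some register, each of the two guards holds within $\varepsilon$ infinitely often. Let $Y^\circ$ be the point with $p=r=-4$, $y=y^\circ$ and all $z_k=-3$.

LEMMA 4.2. *Fix $\delta>0$ and let $\varepsilon>0$ be small enough.*

*(a) A restless $\varepsilon$-path yields an infinite chain of $2\varepsilon$-steps. It also has arbitrarily late intervals $[t',t'')$ with $p^{t'}\le-4+\varepsilon$ and $p^{t''}\ge4-\varepsilon$, throughout which the down guard of $p$ does not hold within $\varepsilon$.*

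*(b) If $H<\infty$ and $\delta=1/(H+L)$, then some guard holds exactly at the limit of any convergent $\varepsilon$-path starting at $Y^\circ$.*

*Proof.* Call a formula *open* if it holds within $\varepsilon$. The region $\max(|p|,|r|)\ge4-\varepsilon$ is the disjoint union of the four *stages*

$$\Sigma_j:=\{P_{j-1}\ge4-\varepsilon,\ P_j<4-\varepsilon\}.$$

The formula $W_j$ can be open only in $\Sigma_j$. In $\Sigma_j$ neither $G_{j+1}$ nor $G_{j+2}$ is open, so $P_{j-1}$ and $P_j$ do not decrease. A path can therefore leave $\Sigma_j$ only for $\Sigma_{j+1}$, which it enters with $P_{j+1}\le-4+\varepsilon$. A path that stays in one stage forever is not restless.

Outside the stages no $W_j$ is open, and $G_j$ is open only if $P_j\ge3-\varepsilon$. Once that happens, $G_{j+2}$ is not open and $P_j$ cannot decrease, for as long as the path stays outside. So a path that never enters a stage is not restless either. Hence a restless path passes through the stages cyclically forever. Its visits to $\Sigma_0$ give the intervals in (a).

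Consider a visit to $\Sigma_j$ that starts with $P_j\le-4+\varepsilon$ and eventually ends. At some instant of the visit $P_j^t\le0<P_j^{t+1}$. Then $|P_j^t|\le\varepsilon$ and $G_j$ is open, so $D_j$ is open.

During such a visit to $\Sigma_3$, the block $y$ is constant and $z$ does not increase. The visit therefore ends with $z\le-3+\varepsilon$.

Suppose that the following visit to $\Sigma_0$ also ends. During it $y$ is constant and $z$ does not decrease. Since $D_0$ is open at some instant, $y\in\Omega_b$ is open for a unique $b$, and $z\ge\Phi_b(y)-\varepsilon$ at the end. At the start $z\le-3+\varepsilon\le\Phi_b(y)$, and $z_k$ increases only when $z_k\le\Phi_b(y)_k+\varepsilon$. So $z\le\Phi_b(y)+2\varepsilon$ at the end, and $y\to z$ is a $2\varepsilon$-step.

The stages $\Sigma_1$ and $\Sigma_2$ do the same with $y$ and $z$ exchanged. This proves (a).

For (b), note that $Y^\circ\in\Sigma_0$ has $P_0=-4$ and $z\le-3$, so the same description applies from the start. A convergent path ends in a single stage $\Sigma_j$. Its limit has $P_{j-1}>3$ and $P_j<4$.

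If $P_{j-1}<4$ at the limit, the second alternative of $G_{j-1}$ holds when $P_j\le3$, and that of $G_j$ holds when $P_j\ge3$. If $P_{j-1}\ge4$, then either $G_j$ holds, or $W_j$ holds and $D_j$ fails. In that last case there are two possibilities.

- If $j$ is odd, some register of the block being lowered exceeds $-3$, and its down guard holds.
- If $j=0$, then $y$ is the end of a possibly empty chain of $2\varepsilon$-steps from $y^\circ$. By Lemma 4.1(b) it lies in some $\Omega_b$. Since $D_0$ fails, $z_k<\Phi_b(y)_k\le2$ for some $k$, and the up guard of $z_k$ holds. The case $j=2$ is symmetric.

In each case the additional requirement $\pm Y_k\le5$ is also met. □

## 5. The Partially Asynchronous Algorithm beyond diagonal dominance.

We now define a problem (1.1) with parameters $m\ge0$ and $\beta\ge0$. It has a cell $\Delta$ that stores the unit, four cells $N_k^+,N_k^-,A_k^+,A_k^-$ for each register, and two *shadow* cells $S^+,S^-$. Register $Y_k$ is represented by $N_k^+-N_k^-$.

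The first gates compute the functions $\psi_k^\pm$. We use one gate for each occurrence of an inequality, and two gates for each use of

$$\max(u,v)=(u+(v-u)_+)_+,\qquad\min(u,v)=(u-(u-v)_+)_+\qquad(u,v\ge0).$$

This gives gates $J_k^\pm$ with ideal values $\psi_k^\pm(N^+-N^-,\Delta)$. The remaining gates, in order, are as follows.

| Gate | Input |
|---|---|
| $R_k^\pm$ | $\Delta-A_k^\pm$ |
| $F^\pm$ | $\pm(S^+-S^-)-\Delta-\beta$ |
| pump of $A_k^\pm$ | $\Delta-A_k^\pm-\tfrac12R_k^\mp-J_k^\pm$ |
| pump of $N_k^\pm$, except $N_p^+$ | $A_k^\pm-A_k^\mp-J_k^\pm$ |
| pump of $N_p^+$ | $A_p^+-A_p^--J_p^+-F^+-F^-$ |
| pump of $\Delta$ | minus the sum of all other components |

The shadow $S^\pm$ has the same pump as $N_p^\pm$.

The difference $A_k^+-A_k^-$ limits the velocity of register $k$. To reverse that register, one of the two cells must overtake the other. Their levels are monotone and will be shown to be bounded, so infinitely many reversals force the velocity to zero. The shadows measure asynchronism: for $\beta=0$ and small $\delta$, the clock can keep turning only if they move much more slowly than $p$, although they have the same pumps.

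LEMMA 5.1. *The matrix $M$ is irreducible and does not depend on $m$ or $\beta$. For all $m$ and $\beta$, problem (1.1) is solvable and some totally asynchronous run does not converge.*

*Proof.* The numbers $2^{-m}$ and $\beta$ occur only in constant terms of inputs.

Draw an arc from $j$ to $i$ when $x_j$ occurs in $g_i$. Every component has a path to the pump of $\Delta$. From that pump one reaches, in turn, $\Delta$, the cells $A_k^\pm$, and the cells $N_k^\pm$ and $S^\pm$. Every gate reads a cell or an earlier gate, so it is reached too. Thus $M$ is irreducible.

Set all cells to zero and all gates to their ideal values. All pumps are then zero, and this is a solution.

For the last claim we use the example of [2] and [9, §4]. Start with $\Delta_1=1$, $\Delta_2=0$ and their pump at zero, where it stays. Update all components at every instant, and on $[t_k,t_{k+1})$ let them read the values of time $t_k$, where $t_0=0$. Over this interval $\Delta_1-\Delta_2$ is multiplied by $2(1-\gamma)^{t_{k+1}-t_k}-1$. If the gaps grow fast enough, these differences alternate in sign and stay away from zero. □

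LEMMA 5.2. *If a run with time-frame $B$ does not converge, then it is unbounded and $H<\infty$. If also $\beta=0$, then $H\le\Lambda(B)$.*

*Proof.* Write $\sigma_k^\pm$ for the source of $N_k^\pm$, and put $\hat Y:=\hat N^+-\hat N^-$.

*Step 1: the cells $\Delta$ and $A_k^\pm$ converge.* The source of $\Delta$ is zero. Its level is therefore a constant $\delta\ge0$, to which it converges geometrically.

The source of a cell $A=A_k^\pm$ is at most $(\Delta-A)_+$, evaluated at the delayed values. So it is bounded, and $A-\hat A$ is bounded. If this source were not summable, then $A\to\infty$ by (3.2), and the source would eventually vanish, a contradiction. Hence it is summable, and $A_k^\pm$ converges to a limit $a_k^\pm$.

*Step 2: all sources tend to zero.* At the delayed values we have

$$\sigma_k^\pm\le\big(A_k^\pm-A_k^\mp-J_k^\pm\big)_+ . \tag{5.1}$$

So all sources are bounded. Lemmas 3.1 and 3.2 and (4.1) give $J_k^\pm\ge\pm\hat Y_k-O(1)$.

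If $\sigma_k^-$ were summable and $\sigma_k^+$ were not, then $\hat Y_k\to\infty$ and $J_k^+\to\infty$. By (5.1), $\sigma_k^+$ would eventually vanish, a contradiction. The same argument applies with the signs exchanged. So either both sources are summable or neither is. In the second case call the register *active*.

If no register were active, all sources would be summable, and the run would converge by Lemmas 3.1 and 3.2. Thus some register is active. Its two cells $N_k^\pm$ tend to infinity, so the run is unbounded.

For an active register $a_k^+=a_k^-$, since otherwise (5.1) makes one of its sources eventually zero. Then (5.1) gives $\sigma_k^\pm\to0$. The sources of the other registers are summable, and so tend to zero as well. By Lemmas 3.1 and 3.2,

$$\hat X^{t+1}-\hat X^t\to0,\qquad x_i^t-\phi_i(\hat X^t)\to0\quad\text{for every gate }i. \tag{5.2}$$

Moreover $\delta>0$. Otherwise the sources of the $A_k^\pm$ would decay geometrically, and these cells would converge geometrically. By (5.1) and $a_k^+=a_k^-$, the sources of an active register would then be summable.

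*Step 3: the machine halts.* Let $Z_k^t:=\hat Y_k^t$ for active registers and $Z_k^t:=\lim_s\hat Y_k^s$ for the others. Then $Z^t-\hat Y^t\to0$.

Let $k$ be active, and consider the infinitely many instants at which $\sigma_k^+>0$. By (5.1) and $a_k^+=a_k^-$, the values of $J_k^+$ read at these instants tend to zero. By (5.2) and **A2**, $\psi_k^+(Z^t,\delta)\to0$ along them. The same holds for the minus sign.

An active register can increase only when $\sigma_k^+>0$ and decrease only when $\sigma_k^->0$. Therefore, for every $\varepsilon>0$, a tail of $Z^t$ is a restless $\varepsilon$-path. Lemmas 4.2(a) and 4.1(a) give

$$H<\infty,\qquad(H-1)\delta\le2 . \tag{5.3}$$

*Step 4: the time-frame is large.* Let $\beta=0$. Fix a small $\varepsilon$ and take a late interval from Lemma 4.2(a). The register $p$ moves in $Z$, so it is active. By Step 3, $\sigma_p^-=0$ throughout the interval.

Let $t_1$ and $t_2$ be the first and last instants of the interval at which $\sigma_p^+>0$. From $t_1$ to $t_2$ the level of $N_p^+$ rises by at least $8-3\varepsilon\ge7$. The shadows have the same sources as $N_p^\pm$. So, by (3.2), $\hat S^+-\hat S^-$ rises by at least $7/\Lambda(B)$.

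At $t_1$ and $t_2$ the input of the pump of $N_p^+$ is positive. The values of $F^\pm$ that it reads are therefore $o(1)$ as the interval recedes. By (5.2), $|\hat S^+-\hat S^-|\le\delta+o(1)$ at both instants. Hence $7/\Lambda(B)\le2\delta$. With (5.3) and $\Lambda(B)\ge4$ this gives

$$H\le1+\tfrac47\Lambda(B)\le\Lambda(B).\qquad\square$$

LEMMA 5.3. *Let $H<\infty$ and $\delta:=1/(H+L)$. If $10/B\le\delta+\beta$, then some run with time-frame $B$ does not converge. For $B=1$ it is a Jacobi run.*

*Proof.* First delete the shadows and the gates $F^\pm$. For a small $\eta>0$, consider the Jacobi run of the remaining problem that starts from

$$\Delta=\delta,\qquad A_k^\pm=\delta-\eta,\qquad N_k^\pm=(\pm Y_k^\circ)_+ .$$

Both members of each cell start equal, the pumps start at zero, and the other gates start at their ideal values. The members of each cell then stay equal, with $C^{t+1}=C^t+\gamma\kappa w^t$. In particular $\Delta^t=\delta$ for all $t$.

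*Step 1: the cells $A_k^\pm$ stay below $\delta$.* For such a cell $A$ with pump $w$, put $d^t:=\delta-A^t$. We claim that $d^t>0$ and $w^t\le2d^t$. This holds for $t=0$. If it holds for $t$, then the source is at most $d^t$. Using $\kappa\le1/4$ and (3.4), we get

$$d^{t+1}\ge(1-\gamma/2)d^t>0,\qquad w^{t+1}\le(1-\gamma)w^t+\gamma d^t\le(2-\gamma)d^t\le2d^{t+1}.$$

This proves the claim. If the source vanishes from time $s$ on, then $\sum_{t\ge s}\gamma\kappa w^t\le\kappa w^s\le d^s/2$. Thus

$$\lim_t d^t>0\quad\text{whenever the source of $A$ is eventually zero.} \tag{5.4}$$

Since $0<d^t\le\eta$, all sources and all pumps are at most $\eta$, and $\sigma_k^\pm>0$ implies $J_k^\pm<\eta$. By Lemmas 3.1 and 3.2, for all $t$,

$$N^+-N^-=\hat Y+O(\eta),\qquad J_k^\pm=\psi_k^\pm(\hat Y,\delta)+O(\eta).$$

Together with (3.2), this shows that $\hat Y^t$ is an $\varepsilon$-path from $Y^\circ$ with $\varepsilon=O(\eta)$.

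*Step 2: the run does not converge.* Suppose that it does. Its limit solves the remaining problem, so every gate has its ideal value there. The equations $C_1=C_2+\kappa w$ and $C_2=C_1+\kappa w$ show that every pump is zero at the limit, and so has a nonpositive input. In particular the sources tend to zero, and $\hat Y^t$ converges to the limit of $N^+-N^-$.

By Lemma 4.2(b), some guard holds at that limit. Say it is the up guard of register $k$; the other case is symmetric. Then $J_k^+\to0$, while $\lim J_k^-\ge1/2>\eta$ by (4.1). So the source of $A_k^-$ is eventually zero.

Put $d^\pm:=\delta-\lim A_k^\pm$. By (5.4), $d^->0$. The limiting inputs of the pumps of $A_k^+$ and $N_k^+$ give

$$d^+-\tfrac12d^-\le0,\qquad d^--d^+\le0 .$$

Adding these inequalities gives $d^-\le0$, a contradiction.

*Step 3: the shadows can be restored.* Start $S^\pm$ and $F^\pm$ at zero, and update $F^\pm$ at every instant without delay. Update both members of a shadow $S$ at the instants $jB-1$, $j\ge1$. Let them read each other without delay, and read their pump $w$ at a common instant $\tau\in[(j-1)B,jB-1]$. This schedule has time-frame $B$, and for $B=1$ it is the Jacobi schedule.

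We choose $\tau$ using the run already constructed. Let $N$ be the cell that shares the pump $w$. Over the $j$th block of $B$ instants, $S$ gains $\gamma\kappa w^\tau$, while $N/B$ gains $\gamma\kappa$ times the mean of $w$ on the block. Choose $\tau$ to maximize $w$ on the block if $S\le(N-N^0)/B$ at its start, and to minimize $w$ otherwise.

Since $0\le w\le\eta$, induction gives $|S-(N-N^0)/B|\le\eta$ at multiples of $B$. Hence this difference is at most $2\eta$ at all times.

An $\varepsilon$-path from $Y^\circ$ has $|p|\le5+2\varepsilon$, and it starts with $p=-4$. For small enough $\eta$ we therefore have, at all times,

$$|S^+-S^-|\le\frac{9+O(\eta)}{B}+4\eta\le\frac{10}{B}\le\delta+\beta .$$

So the gates $F^\pm$ stay at zero, as does the pump of $\Delta$. The other components are unaffected by the restored ones, and we have a nonconvergent run of the full problem. □

The lemmas combine to give the main theorem.

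THEOREM 5.4. *For every $\alpha>0$ there are a rational irreducible matrix $M$ with unit diagonal and*

$$\|I-M\|_\infty\le1+\alpha,$$

*of order $n$ independent of $\alpha$, and rational vectors $q_0,q_1,q_2$, with the following properties. For an integer $m\ge0$ and $\beta\ge0$, put $q=q(m,\beta):=q_0+2^{-m}q_1+\beta q_2$. Then (1.1) is solvable, and for all $\lambda\in(0,1)$ and $\omega\in(0,1]$:*

*(i) Some totally asynchronous run does not converge.*

*(ii) If $H(m)=\infty$, then every partially asynchronous run converges to a solution, whatever its time-frame.*

*(iii) If $H(m)<\infty$ and $\beta=10$, then some Jacobi run is unbounded.*

*(iv) If $H(m)<\infty$ and $\beta=0$, then, with $\Lambda$ as in (3.1),*

$$B^*(q)\le10\,(H(m)+L)\qquad\text{and}\qquad H(m)\le\Lambda(B^*(q)).$$

*Proof.* For any rational $\kappa\in(0,1/4]$, Lemmas 5.1–5.3 give all assertions except the norm bound.

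Let $Q$ be a positive diagonal matrix. The substitution $x=Q\tilde x$ maps the runs and solutions for $(M,q)$ onto those for $(Q^{-1}MQ,Q^{-1}q)$. It preserves the unit diagonal and irreducibility.

Let $\Gamma\ge1$ be an integer that bounds, for every gate, the sum of the absolute values of the coefficients of the variables in its input. Neither $\Gamma$ nor $n$ depends on $\kappa$. Take $Q_{ii}:=1$ for members of cells, and $Q_{ii}:=\Gamma^j$ if $i$ is the $j$th gate. In $I-Q^{-1}MQ$, the row of a gate then has absolute sum at most $1$. The row of a member of a cell has absolute sum at most $1+\kappa\Gamma^n$. Choose $\kappa\le\alpha\Gamma^{-n}$. □

COROLLARY 5.5. *Let $M$ be the matrix of Theorem 5.4. In (b) and (c), fix any $\lambda\in(0,1)$ and $\omega\in(0,1]$.*

*(a) Let $\mathcal Q\subset\mathbb Q^n$ contain every $q$ such that $B^*(q)=\infty$ for all $\lambda,\omega$. Suppose that it contains no $q$ for which (1.1) is solvable and has an unbounded Jacobi run for every $\lambda,\omega$. Then $\mathcal Q$ is not recursively enumerable.*

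*(b) For any fixed $B_0$, no algorithm decides whether $B^*(q)=\infty$, even when restricted to rational $q$ with $B^*(q)>B_0$.*

*(c) No computable function $f:\mathbb Q^n\to\mathbb N$ satisfies $B^*(q)\le f(q)$ whenever $B^*(q)$ is finite.*

*Proof.* (a) By (ii) and (iii), $q(m,10)\in\mathcal Q$ exactly when $H(m)=\infty$. The set of such $m$ is the complement of a recursively enumerable, undecidable set. It is therefore not recursively enumerable.

(b) The function $\Lambda$ is increasing and $H(m)>m$. By (ii) and (iv), $B^*(q(m,0))>B_0$ for all $m\ge\Lambda(B_0)$, and $B^*(q(m,0))=\infty$ exactly when $H(m)=\infty$. An algorithm would decide halting for all but finitely many $m$, which is impossible.

(c) Choose an integer $c$ with $\Lambda(B)\le c^B$ for all $B\ge1$. By (iv), every finite $H(m)$ would be at most $c^{f(q(m,0))}$. Running the machine for that many steps would decide halting. □

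For $\alpha=0$, De Leone's theorem says that every solvable problem with an irreducible matrix has $B^*(q)=\infty$. The constant $1$ in **C1** is thus the exact point at which the question changes from always having a positive answer to being undecidable.

Part (a) applies to any sufficient condition that is verified by checking a finite certificate, such as a weighted norm or a semialgebraic Lyapunov function. Every such condition misses some problem that converges for all $B$. This remains true if the condition is only required to guarantee convergence of the Jacobi iteration for some choice of $\lambda$ and $\omega$. Part (c) shows that establishing convergence up to a computable time-frame cannot replace such a condition.

## 6. Conclusion.

Arbitrarily close to weak diagonal dominance, and for a single irreducible matrix, no algorithm can determine whether damped asynchronous SOR on a solvable linear complementarity problem tolerates every bounded delay. When it does not, the first failing time-frame has no computable bound. The matrix constructed here is nonsymmetric and has singular principal submatrices, and the proof uses the damping $\lambda<1$ that is also assumed in [9, Theorem 4.2]. The same question for symmetric matrices and for P-matrices is not settled by this construction.
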